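# Condorcet Markets with Many Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many information markets are needed to find the true state among $m$ alternatives. A large jury trades as price takers. Jurors have a common concave utility, do not learn from prices, and cannot lose more than their unit endowment. A decision maker knows the prior $\pi$ but not the signal structure, and may open a market conditional on any set of states. We prove that she needs at least $m-1$ markets in the worst case, and that no two-state market is dispensable. Under constant relative risk aversion $\gamma$ the answer is exact. If $\gamma\ge \pi_{\max}/(\pi_{\max}+\pi_{\min})$, then $m-1$ markets suffice. Below this threshold, all markets together may fail to identify the truth. We also characterize the smooth utilities, with infinite marginal utility at zero, for which the truth can be found under every prior.

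## 1 Introduction

The price in an information market is usually studied as a summary of the traders' beliefs. It is a quantile under risk neutrality [13], the mean under logarithmic utility [4], and a normalized geometric mean under exponential utility with unlimited liability [15]. Its bias under other utilities is studied in [11,12]. Airiau, Dupuis and Grossi [1] instead assess the decision that the price supports. With two equally likely states and symmetric signals, they show that risk-neutral (*Naive*) and logarithmic (*Kelly*) markets decide like weighted majority elections, so that jury theorems carry over to markets.

Two facts are known beyond that setting. The posterior of the true state rises on average [10], so a large Kelly market on two states moves toward the truth. With more states, rules based on average reports can fail [6,16]. That literature also shows that beliefs alone do not identify the state when the prior is unknown [2,16], and responds by eliciting further information [6,7,16]. Breugem [5] studies a related issue for two states: which utilities make the price reveal a sufficient statistic of the signals.

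A decision maker who is unsatisfied with one market can open others. With $m$ states there are $2^m-m-1$ conditional markets, one for each set of at least two states. This suggests our question: *which of these markets, and how many, must be opened for a jury theorem to hold?*

**Contribution.** We keep the traders of [1]: identical price takers who act on their private posteriors and cannot lose more than their endowment. We allow any number of states, any known prior and any unknown finite signal structure, and we work in the large-jury limit.

The main result is a lower bound for every differentiable, increasing, concave utility (Theorem 3). One market can return $m-1$ independent real numbers, yet in the worst case it rules out only one state. Hence at least $m-1$ markets are needed, even if they are chosen adaptively. A list of markets fixed in advance must contain all $\binom m2$ pairwise contests, as in Condorcet's own method.

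We then determine when this bound is attained. For constant relative risk aversion there is a sharp threshold for each prior (Theorem 4). For smooth utilities with infinite marginal utility at zero, two tangent inequalities characterize success under all priors (Theorem 5). In both results, either a knockout tournament of $m-1$ markets works or no protocol does. Unlike in [2,16], the distribution of beliefs here always identifies the state (Remark 2). The information is lost in trading.

**Paper outline.** Section 2 sets up the model. Section 3 treats two-state markets, Section 4 proves the lower bound, and Section 5 gives the characterizations. Section 6 contains examples and Section 7 concludes.

## 2 Preliminaries

### 2.1 Juries and signals

The states are $\Theta=\{1,\dots,m\}$, with $m\ge2$ and a strictly positive prior $\pi$. We write $\pi^S$ for the prior conditioned on $S\subseteq\Theta$. A *signal structure* $f=(f_1,\dots,f_m)$ consists of pairwise distinct, strictly positive distributions on a finite set of signals. An *instance* $(f,j)$ is a signal structure together with a true state $j$.

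A juror's *type* is a vector $L\in(0,\infty)^m$ of likelihoods, which matters only up to scale. Her posterior is proportional to $(\pi_lL_l)_l$. The type $(1,\dots,1)$ is *uninformed*. A *population* $\mu$ is a finite list of types $L^y$ with masses $\mu_y>0$. The jury of the instance $(f,j)$ is the population in which type $(f_1(y),\dots,f_m(y))$ has mass $f_j(y)$.

### 2.2 Markets and protocols

**Utility.** Throughout, $u$ is concave and differentiable on $(0,\infty)$, with $u'>0$. Both $u$ and $u'$ are extended to $0$ by their possibly infinite limits. We call $u$ *regular* if it is $C^2$ with $u''<0$ and $u'(0)=\infty$. *Constant relative risk aversion* (CRRA) $\gamma\ge0$ means $u'(x)=x^{-\gamma}$. Naive markets have $\gamma=0$ and Kelly markets have $\gamma=1$.

**Markets.** A *market* is a set $S\subseteq\Theta$ with $|S|\ge2$. It has one Arrow security for each state in $S$, and all trades are refunded if the state lies outside $S$. A *price* is a strictly positive probability vector $p$ on $S$.

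A trader divides an endowment of $1$ according to a probability vector $s$ on $S$, her *investment*, and so holds $x_l=s_l/p_l$ units of security $l$. One unit of every security is the same as one unit of cash. The only restriction is therefore limited liability, $x\ge0$. Type $L$ maximizes $\sum_{l\in S}\pi_lL_lu(x_l)$, so at an optimum

$$\frac{\pi_lL_l\,u'(x_l)}{p_l}\ \ge\ \frac{\pi_kL_k\,u'(x_k)}{p_k}\qquad\text{for all }k,l\in S\text{ with }x_l>0. \tag{1}$$

If $u$ is regular, the optimum is unique, interior and continuous in $p$, and (1) holds with equality.

**Equilibria.** A price $p$ is an *equilibrium* for $\mu$ if some optimal investments $s^y$ satisfy $\sum_y\mu_ys^y=(\sum_y\mu_y)\,p$. Equivalently, the mean holding of each security is $1$. These are the competitive equilibria of an exchange economy in which everyone starts with one unit of each security, so they exist [3]. Under CRRA the equilibrium price is unique [8].

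**Protocols.** A *protocol* opens markets one after another, observes an equilibrium price of each, and then names a state. Its choices may depend on $u$, $\pi$ and earlier prices, but it is not told $f$. Each market is run separately on the jury of the instance, with fresh endowments. A protocol is *truth-tracking* if it names the true state on every instance, whichever equilibria it is shown.

## 3 Truth-Tracking by Pairwise Markets

For regular $u$, put $r(x)=u'(x)/u'(1)$ and $\tau=-u'(1)/u''(1)$.

**Definition 1.** A regular utility is *moderate* if $u'$ and $1/u'$ lie above their tangents at the endowment. That is, for all $x>0$,

$$r(x)\ge1-\frac{x-1}{\tau}\qquad\text{and}\qquad\frac1{r(x)}\ge1+\frac{x-1}{\tau}. \tag{2}$$

This holds whenever $u'$ and $1/u'$ are convex. CRRA utility is moderate exactly when $\gamma\ge1$.

**Lemma 1.** *Let $u$ be moderate and $S=\{i,j\}$. On any instance $(f,i)$, every equilibrium of $S$ has $p_i>\pi^S_i$.*

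*Proof.* Let $b$ be a trader's posterior conditioned on $S$. By (1), $b_l$ is proportional to $p_l/r(x_l)$. By (2) and the budget identity $\sum_lp_lx_l=1$,

$$\frac{p_i}{b_i}=r(x_i)\sum_{l\in S}\frac{p_l}{r(x_l)}\ \ge\ r(x_i)\ \ge\ 1-\frac{x_i-1}{\tau}.$$

Average over the jury. Bayes' rule gives $\sum_yf_i(y)/b_i(y)=1/\pi_i^S$, and $x_i$ has mean $1$. Hence $p_i\ge\pi_i^S$.

If equality holds, both inequalities in (2) are tight at every trader's $x_i$. Multiplying them gives $x_i=1$, and then $b_i=p_i$. So $f_i/f_j$ is constant, contradicting $f_i\ne f_j$. ∎

**Lemma 2.** *The conclusion of Lemma 1 also holds under CRRA with $\gamma\ge\pi_i^S$.*

*Proof.* Suppose $p_i\le\pi^S_i$, and let $z=x_j/x_i$ for a trader with signal $y$. By (1) and the budget identity,

$$z^\gamma=\frac{\pi_jp_i}{\pi_ip_j}\cdot\frac{f_j(y)}{f_i(y)},\qquad x_j-x_i=\frac{z-1}{p_i+(1-p_i)z}.$$

Thus $z^\gamma$ is non-constant and has mean at most $1$. We claim that

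$$x_j-x_i<\frac{z^\gamma-1}{\gamma}\qquad\text{whenever }z\ne1. \tag{3}$$

For such $z$, the map $q\mapsto(z-1)/(q+(1-q)z)$ is strictly increasing on $[0,1]$. If $\gamma\ge1$, comparing with $q=1$ gives $x_j-x_i<z-1\le(z^\gamma-1)/\gamma$. If $\gamma<1$, compare with $q=\gamma\ge p_i$ and use $\gamma+(1-\gamma)z>z^{1-\gamma}$:

$$x_j-x_i\le\frac1\gamma\left(\frac{z}{\gamma+(1-\gamma)z}-1\right)<\frac{z^\gamma-1}{\gamma}.$$

Both sides of (3) vanish at $z=1$. So $x_j-x_i$ has negative mean, and the market does not clear. ∎

Put $\gamma^*(\pi)=\pi_{\max}/(\pi_{\max}+\pi_{\min})$. This is the largest conditional prior in any two-state market.

**Theorem 1.** *If $u$ is moderate, or CRRA with $\gamma\ge\gamma^*(\pi)$, then some truth-tracking protocol opens only $m-1$ markets, each on two states.*

*Proof.* Start with state $1$ as champion. For $k=2,\dots,m$, open the market on the champion and $k$. Make $k$ the champion if its price exceeds its conditional prior. By Lemmas 1 and 2, the true state wins every contest it enters. ∎

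*Remark 1 (Finite juries).* Fix an instance and draw $n$ signals independently. Equilibria of $\{i,j\}$ lie between the least and greatest possible posteriors, hence in a compact set. Demand is continuous, so Lemmas 1 and 2 remain true for all empirical signal distributions close enough to $f_i$. By Hoeffding's inequality, the error probability of the tournament decays exponentially in $n$, at a rate depending on the instance.

## 4 Each Market Rules Out Only One State

In this section $u$ need not be regular. We build juries that arise in different states but produce the same prices. The idea is to give the information about some states to jurors who are almost sure of another state. Whenever that other state is on sale, they stake nearly everything on it, and their remaining information barely affects the price. A small reserve of traders then cancels the residual effect exactly.

### 4.1 Uninformed and confident traders

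Put $\kappa=\pi_{\min}/2$. A price is *tame* if all its entries are at least $\kappa$. A *price system* $P=(p^S)_S$ gives a price for every market, and is tame if all these prices are.

**Lemma 3.** *For every $\eta\in(0,1)$ there are $\varepsilon>0$ and $M(\eta)$ such that the following hold in every market $S$.*

*(a) If the uninformed type has at least a fraction $1-\varepsilon$ of the mass, every equilibrium has $p_l>\pi_l^S-\eta$ for all $l\in S$.*

*(b) Let $k\in S$, and suppose $L_k\ge M(\eta)L_l$ for all $l\in S\setminus\{k\}$. At any tame price, every optimal investment of type $L$ has $s_k\ge1-\eta$.*

*Proof.* (a) Suppose $p_l\le\pi_l^S-\eta$. An uninformed trader who bets $\beta$ on $l$ and keeps the rest has expected utility, conditional on $S$, at least

$$\pi_l^S\,u\Big(1-\beta+\frac{\beta}{\pi_l^S-\eta}\Big)+(1-\pi_l^S)\,u(1-\beta).$$

This equals $u(1)$ at $\beta=0$ and has positive derivative there. There are finitely many pairs $(S,l)$, so she can secure some $c>u(1)$ that depends only on $u,\pi,\eta$. But holdings are nonnegative with mean $1$, so hers are at most $1/(1-\varepsilon)$. Thus $c\le u(1/(1-\varepsilon))$, which is false for small $\varepsilon$.

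(b) If $s_k<1-\eta$, then $x_l\ge s_l>\eta/m$ for some $l\neq k$. Also $x_k\le1/\kappa$. Now (1) gives $L_l\,u'(\eta/m)/\kappa\ge\pi_{\min}L_k\,u'(1/\kappa)$, which bounds $L_k/L_l$. ∎

### 4.2 The reserve

A trader's *profile* lists her investments in all markets. Profiles lie in the vector space

$$V=\Big\{(v^S)_S:\ v^S\in\mathbb R^S,\ \text{and }\textstyle\sum_{l\in S}v_l^S\text{ is the same for all }S\Big\}.$$

All norms below are maximum norms. A *total* of a population at $P$ is a mass-weighted sum of optimal profiles, one for each member of its list. For a ranking $\sigma$ of $\Theta$, let $v_\sigma$ be the profile that, in each market, invests everything in the highest-ranked state on sale. The next fact is familiar from random utility theory (cf. [9]).

**Lemma 4.** *The profiles $v_\sigma$ span $V$.*

*Proof.* Suppose the functional $v\mapsto\sum_S c^S\cdot v^S$ vanishes on every $v_\sigma$. We show by induction on $|S|$ that $c^S$ is a constant vector. Consider the rankings that list $\Theta\setminus S$ first, in a fixed order, and then $S$ in any order. Markets not contained in $S$ contribute the same amount for all these rankings. By induction, so do proper subsets of $S$. Hence $c^S$ is constant.

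The constants sum to zero, since the functional vanishes on $v_\sigma$. It therefore vanishes on $V$. ∎

Choose a basis among the $v_\sigma$. By continuity of matrix inversion, we can fix $\delta\in(0,1)$ with the following property. Whenever $v'_\sigma\in V$ and $\|v'_\sigma-v_\sigma\|\le\delta$ for all $\sigma$, there is a linear map $w:V\to\mathbb R^{m!}$ with

$$\sum_\sigma w_\sigma(v)\,v'_\sigma=v,\qquad\|w(v)\|\le\|v\|/\delta. \tag{4}$$

Fix $R>\max\{1,M(\delta)\}$ and put $B=m!\,R^m$. The *reserve* has one type of mass $1$ for each ranking $\sigma$. This type gives likelihood $R^{-k}$ to the state ranked $k$-th. By Lemma 3(b), its optimal profiles at tame price systems are within $\delta$ of $v_\sigma$.

Not every population is the jury of an instance. The obstruction in state $j$ is measured by the *imbalances*

$$D^j_k(\mu)=\sum_y\mu_y\Big(\frac{L^y_k}{L^y_j}-1\Big),\qquad k\ne j.$$

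The reserve contributes at most $B$ to each of them.

**Lemma 5.** *Let $P$ be tame. Let $\mu$ contain the reserve and satisfy $D^j_k(\mu)<-B$ for all $k\ne j$. Let $v$ be a total of $\mu$ at $P$, and let $\bar v\in V$ satisfy $\|\bar v-v\|\le\delta/2$. Then there is an instance $(f,j)$ on which $p^S$ is an equilibrium for every $S$ such that $\bar v^S$ is proportional to $p^S$.*

*Proof.* Take $w$ as in (4) for the reserve profiles used in $v$. Let $Q$ be large. For $k\ne j$, consider the type with entry $Q+1$ at $k$ and $1$ elsewhere, and let $z_k$ be an optimal profile for it. Given $a\in\mathbb R^{m-1}$, add these types with masses $a_k/Q$, and change the mass of reserve type $\sigma$ to

$$1+w_\sigma\Big(\bar v-v-\frac1Q\sum_{k\ne j}a_kz_k\Big).$$

For now we allow signed masses. By (4), the new total is $\bar v$.

The new vector of imbalances has the form $d+a+A_Qa$, where $d$ does not depend on $Q$. The matrix $A_Q$ is $O(1/Q)$, because $\|z_k\|\le1$. At $a=0$ each reserve mass changes by at most $1/2$, so $d_k<-B+B/2<0$.

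Choose $a=-(I+A_Q)^{-1}d$, so that all imbalances vanish. As $Q\to\infty$, the vector $a$ tends to the positive vector $-d$, and the reserve masses tend to limits of at least $1/2$. So for large $Q$ we obtain a population $\mu'$ with positive masses, total $\bar v$ and zero imbalances. If $\bar v^S$ is proportional to $p^S$, then $p^S$ is an equilibrium for $\mu'$.

Rescale $\mu'$ to mass $1$, use its list as the signal set, and put $f_k(y)=\mu'_yL_k^y/L_j^y$. Zero imbalance says that each $f_k$ sums to $1$. The $f_k$ are pairwise distinct, because a reserve type has pairwise distinct entries. The jury of $(f,j)$ is $\mu'$. ∎

### 4.3 The lower bound

**Theorem 2.** *For every $u$ and $\pi$ there are a price system $P$ and instances $(f^1,1),\dots,(f^m,m)$ such that $p^S$ is an equilibrium on $(f^j,j)$ whenever $\max S\ne j$.*

All these prices are equilibria on $(f^1,1)$, since no market has maximum $1$.

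*Proof.* For $h=2,\dots,m$, *layer $h$* consists of mass $N_h$ of the type $L^h$ below. Its *twin* consists of the same mass of $\tilde L^h$:

$$L^h=(\underbrace{1,\dots,1}_{h-1},\tfrac12,M_h,M_h^2,\dots,M_h^{m-h}),\qquad \tilde L^h=(\underbrace{1,\dots,1}_{h-1},2,M_h,M_h^2,\dots,M_h^{m-h}).$$

Starting from $W_2=B$, define the parameters in order by

$$N_h=5W_h,\qquad M_h=2\max\{1,M(\delta/(2N_h))\},\qquad W_{h+1}=W_h+2N_hM_h^m.$$

They have two properties.

1. The reserve and the layers below $h$ together contribute at most $W_h$ to any imbalance, even if a layer is replaced by its twin. Also $W_h\ge B$.
2. Suppose $\max S>h$. At a tame price, both $L^h$ and $\tilde L^h$ invest at least $1-\delta/(2N_h)$ in the state $\max S$, by Lemma 3(b). So the total investments of layer $h$ and its twin in $S$ differ by at most $\delta/2$.

Let $\mu^1$ consist of the reserve, all the layers, and enough uninformed mass to make every equilibrium tame (Lemma 3(a)). Choose an equilibrium of each market. This gives $P$ and a total $v^1$ with $(v^1)^S$ proportional to $p^S$ for every $S$.

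For $j\ge2$, obtain $\mu^j$ from $\mu^1$ by replacing layer $j$ with its twin. Keep the investments of all other types. If $\max S<j$, the twin agrees with the layer on $S$, so let it make the same investment. Elsewhere let it invest optimally. Call the resulting total $v^j$.

For any $j\in\Theta$, let $\bar v$ agree with $v^1$ on markets with $\max S\ne j$, and with $v^j$ on the others. The two populations have equal mass, so $\bar v\in V$. By property 2, $\|\bar v-v^j\|\le\delta/2$.

It remains to bound $D^j_k(\mu^j)$ for $k\neq j$. Put $h=\max\{j,k\}$. Uninformed traders and the layers above $h$ have $L_k=L_j$, and contribute nothing. If $h=k$, layer $h$ is unchanged and has $L_k/L_j=1/2$. If $h=j$, it has been replaced by its twin, and again $L_k/L_j=1/2$. By property 1,

$$D^j_k(\mu^j)\le-\tfrac12N_h+W_h=-\tfrac32W_h<-B.$$

Lemma 5 now yields $(f^j,j)$. ∎

**Theorem 3.** *For every $u$ and $\pi$:*

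*(a) Every truth-tracking protocol opens at least $m-1$ markets in the worst case. A randomized protocol whose error probability is always at most $\varepsilon$ opens at least $(1-2\varepsilon)(m-1)$ markets in expectation in the worst case.*

*(b) For any two states $i,j$, a protocol that never opens $\{i,j\}$ is not truth-tracking, even if it opens every other market.*

*Proof.* (a) We use the block sensitivity argument of [14]. On $(f^j,j)$, show the price $p^S$ whenever $\max S\neq j$. For $j\ge2$, let $E_j$ be the event that, on $(f^1,1)$, the protocol opens a market with maximum $j$. Outside $E_j$, the same random choices produce the same run on $(f^j,j)$. Comparing the probabilities of naming state $1$ gives $1-\varepsilon\le\Pr(E_j)+\varepsilon$. Different $j$ concern different markets, so we may sum over $j=2,\dots,m$.

(b) Relabel the pair as $\{1,2\}$. It is the only market with maximum $2$, so $(f^1,1)$ and $(f^2,2)$ share an equilibrium in every other market. ∎

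*Remark 2 (Limited liability is essential).* Let $u(x)=-e^{-x}$ and allow negative holdings. The price in the market $\Theta$ is then the logarithmic opinion pool [15]. On $(f,j)$ it satisfies $\ln(p_l/\pi_l)=\sum_yf_j(y)\ln f_l(y)+\text{const}$. By Gibbs' inequality this is largest exactly at $l=j$, so one market suffices. Under limited liability the same traders need at least $m-1$.

*Remark 3 (Binary search does not help Kelly markets).* One could also sell securities on disjoint events, conditional on their union $S$. Kelly prices are mean beliefs [4], so the prices of such securities are sums of entries of $p^S$. For Kelly traders, Theorem 3 therefore covers these markets too.

## 5 When No Protocol Tracks the Truth

We now show that if one pairwise market can move the wrong way, the other markets cannot compensate.

Let $u$ be regular. Consider the market $\{1,2\}$ at the price $(1-t,t)=\pi^{\{1,2\}}$. A trader with $L_2/L_1=\lambda$ holds $x_1=1-tg$ and $x_2=1+(1-t)g$, where $g=g_t(\lambda)$ solves

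$$\lambda=\frac{r(1-tg)}{r(1+(1-t)g)}. \tag{5}$$

Thus $g_t$ is a continuously differentiable increasing bijection from $(0,\infty)$ onto $(-\frac1{1-t},\frac1t)$, with $g_t(1)=0$ and $g_t'(1)=\tau$.

**Lemma 6.** *Let $u$ be regular, and suppose $g_t(\lambda_0)>\tau(\lambda_0-1)$ for some $\lambda_0$. Then there are instances $(f^1,1)$ and $(f^2,2)$ that share an equilibrium price in every market.*

*Proof.* For small $\eta>0$, put masses proportional to $\eta$ and $1$ on the points $\lambda_0$ and $1-\eta(\lambda_0-1)$. This distribution has mean $1$. Under it, the mean of $g_t$ is a positive multiple of

$$\eta\,[g_t(\lambda_0)-\tau(\lambda_0-1)]+o(\eta)>0.$$

Decrease both points slightly. We get a distribution $\rho$ with $\mathbb E_\rho\lambda<1$ and $\mathbb E_\rho\, g_t(\lambda)>0$. Define $\lambda^*>1$ by $g_t(\lambda^*)=\mathbb E_\rho\, g_t(\lambda)$.

Repeat the construction of Theorem 2 with a different layer $2$. Its mass $N_2$ is spread over the types $(1,\lambda,M_2,\dots,M_2^{m-2})$ with $\lambda\sim\rho$. Its twin puts all this mass on $\lambda=\lambda^*$. Choose the parameters in the following order.

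- Take $N_2$ so that $N_2(1-\mathbb E_\rho\lambda)>2B$ and $N_2(1-1/\lambda^*)>2B$.
- Take $M_2$ so large that, at tame prices, all three types invest at least $1-\delta/(2N_2)$ in $\max S$ whenever $\max S>2$.
- Put $W_3=B+N_2C$, where $C$ is the largest ratio of two entries of any one of these types. Define the higher layers as before.

Form $\mu^1$ and $\mu^2$ as before. The choice of $N_2$ gives $D^1_2(\mu^1)<-B$ and $D^2_1(\mu^2)<-B$. The imbalances with $k\ge3$ are below $-B$ by the earlier argument. In markets other than $\{1,2\}$, the totals $v^1$ and $v^2$ differ by at most $\delta/2$.

In $\{1,2\}$, investments at the price $(1-t,t)$ are affine in $g$. So layer $2$ and its twin have the same total investment at that price. The uninformed mass is chosen last and affects no imbalance. By Lemma 3(a) and continuity, we can take it so large that the two totals differ by at most $\delta/2$ at the equilibrium price of $\{1,2\}$ as well. Apply Lemma 5 with $\bar v=v^1$, for $j=1$ and $j=2$. ∎

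**Theorem 4.** *Let $u$ be CRRA with coefficient $\gamma\ge0$.*

*(a) If $\gamma\ge\gamma^*(\pi)$, the least worst-case number of markets opened by a truth-tracking protocol is $m-1$. A list of markets fixed in advance suffices if and only if it contains every two-state market.*

*(b) If $\gamma<\gamma^*(\pi)$, no protocol is truth-tracking.*

*Proof.* Part (a) follows from Theorems 1 and 3.

For (b), first let $\gamma>0$. Label the states so that $\pi_1=\pi_{\max}$ and $\pi_2=\pi_{\min}$. Then $1-t=\gamma^*(\pi)$ and $\tau=1/\gamma$. As $\lambda\to0$,

$$g_t(\lambda)-\tau(\lambda-1)\ \longrightarrow\ \frac1\gamma-\frac1{\gamma^*(\pi)}>0,$$

so Lemma 6 applies.

If $\gamma=0$, take any signal structure in which one signal has probability $1-\pi_{\min}$ in every state. Jurors with this signal are uninformed, and at the price $\pi^S$ they are indifferent among all investments. The others invest at most $\pi_{\min}\le\pi^S_l$ in total in each security $l$, so the uninformed can make up the difference. Hence $\pi^S$ is an equilibrium of every market $S$ in every state. ∎

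In particular, Kelly markets find the truth under every prior, while Naive markets cannot guarantee it under any. For a uniform prior, the threshold is square-root utility.

**Theorem 5.** *Fix $m\ge2$ and a regular utility $u$. A truth-tracking protocol exists for every prior if and only if $u$ is moderate. In that case the conclusions of Theorem 4(a) hold for every prior.*

*Proof.* If $u$ is moderate, use Theorems 1 and 3. Otherwise, one inequality in (2) fails at some $x$. By (5), any positive $(x_1,x_2)$ with $(1-t)x_1+tx_2=1$ is the holding of the trader with $\lambda=r(x_1)/r(x_2)$.

If the first inequality fails, take $x_1=x$ and let $t\to1$. Then $x_2\to1$ and

$$g_t(\lambda)-\tau(\lambda-1)\ \longrightarrow\ 1-x-\tau\,(r(x)-1)>0.$$

If the second fails, take $x_2=x$ and let $t\to0$. Then $x_1\to1$ and the limit is $x-1-\tau\,(1/r(x)-1)>0$.

In either case, fix a $t$ for which the difference is positive. Lemma 6 applies to every prior with $\pi_2/(\pi_1+\pi_2)=t$. ∎

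## 6 Numerical Examples

Take Kelly traders, three equally likely states and two signals. The table shows two instances.

| Probability of the first signal in states $1,2,3$ | True state | Price in $\{1,2,3\}$ | Price in $\{1,2\}$ |
|---|---|---|---|
| $0.6,\ 0.8,\ 0.1$ | $1$ | $(26,28,21)/75$ | $(11,10)/21$ |
| $0.3,\ 0.4,\ 0.05$ | $2$ | $(26,28,21)/75$ | $(45,46)/91$ |

The three-state market has the same price in both, and in the first instance a false state is the most expensive. The pairwise market selects the true state each time.

Next take two states with prior $(0.8,0.2)$, classical jurors of competence $2/3$, and $\gamma=1/2$. Let state $1$ be true. At the prior price, $x_2-x_1$ equals $-15/17$ for a juror with the correct signal and $15/8$ for the others. Its mean is $5/136>0$, so the equilibrium price of the true state falls below $0.8$. By Lemma 2, this cannot happen once $\gamma\ge0.8$.

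## 7 Discussion and Outlook

For the traders studied here, a jury theorem with many alternatives rests on pairwise markets. Larger markets give no worst-case saving over a knockout tournament, and cannot replace a single pairwise contest. Within the classes of Theorems 4 and 5, risk aversion determines whether the pairwise markets themselves can be trusted.

The analysis has three main limitations. First, the negative results concern exact large-jury prices and worst-case signal structures, which combine many uninformed jurors with a few very confident ones. It would be useful to know how many markets are needed when likelihood ratios are bounded. Second, securities on composite events are covered only for Kelly traders. Third, as in [1], traders neither learn from prices nor account for their effect on them. Whether limited learning between successive markets reduces the count below $m-1$ remains open.
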